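# Temperature, Precision and Recall: A Short Proof of the Sparsity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model sampled at high temperature cannot match a sparse target distribution. Verine et al. (2025) quantified this with an upper bound on Precision and Recall in terms of the size of the target's support and the range of the model's logits. We prove their theorem in full by comparing each token with the least likely one, without evaluating or estimating the softmax normalizer. Comparing tokens also shortens the accompanying analysis of a two-position model from several pages of computation to a convexity argument, and it identifies the range in which the conclusions of that analysis hold.

## 1. Introduction

Raising the decoding temperature spreads a model's probability over more tokens, but most of those tokens may be invalid. Verine et al. (2025) studied this effect through the Precision–Recall (P&R) curve. Their main theorem (their Theorem 4.2) bounds Precision by the sparsity of the target times $e^{ZL/t}$, where $Z$ is the logit range, $L$ the sequence length and $t$ the temperature.

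Their proof recentres the logits at their maximum and estimates the numerator and the normalizing sum of the softmax separately. Neither the normalizer nor the maximal logit appears in the final bound, which suggests a first question.

> **Question 1.** Can the bound be proved without touching the normalizer?

They go on to show, in an artificial model, that Recall can rise and then fall with temperature. That argument is much longer. It marginalizes over sequences, differentiates a product of quotients, and differentiates an auxiliary function to find the sign of the first derivative.

> **Question 2.** Is there a direct reason for this rise and fall?

Both answers come from the fact that temperature raises the ratio of two token probabilities to the power $1/t$.

- **The general bound:** Theorem 4.2 follows from this fact and the pigeonhole principle. The proof, in Appendix A.1, takes four sentences.
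- **The artificial case:** The reciprocal of the relevant likelihood ratio is a sum of exponentials in $1/t$, so it is convex. This gives Proposition 4.3, proved in Appendix A.2.

The original proof of the general bound is already elementary, so the saving there is modest. The saving in the artificial case is larger. We do not revisit the results of Verine et al. on training losses.

## 2. Background

### 2.1. Generative Models

Let $\mathcal V$ be a vocabulary of $V$ tokens. Let $P$ be a target distribution and $Q$ a model distribution on $\mathcal V^L$. For $\mathbf x=(x_1,\dots,x_L)$, write $P_{<l}$ and $Q_{<l}$ for the next-token distributions after the context $\mathbf x_{<l}=(x_1,\dots,x_{l-1})$. A softmax model has real logits $F(\mathbf x_{<l})_i$ and satisfies $Q_{<l}(i)\propto e^{F(\mathbf x_{<l})_i}$.

### 2.2. Temperature and sampling

Sampling at temperature $t>0$ draws each token from $Q^t_{<l}(i)\propto Q_{<l}(i)^{1/t}$, so that $Q^t(\mathbf x)=\prod_{l=1}^L Q^t_{<l}(x_l)$. Whenever $Q_{<l}(i)>0$,

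$$
\frac{Q^t_{<l}(j)}{Q^t_{<l}(i)}=\left(\frac{Q_{<l}(j)}{Q_{<l}(i)}\right)^{1/t}. \tag{1}
$$

For a softmax model, the right side equals $e^{(F(\mathbf x_{<l})_j-F(\mathbf x_{<l})_i)/t}$.

### 2.3. Precision and Recall

**Definition 2.1** (PR-Curve; Sajjadi et al., 2018). For $0<\lambda<\infty$, the Precision and Recall of $Q$ with respect to $P$ are

$$
\alpha_\lambda(P\Vert Q)=\sum_{\mathbf x\in\mathcal V^L}\min\big(\lambda P(\mathbf x),\,Q(\mathbf x)\big),
\qquad
\beta_\lambda(P\Vert Q)=\frac{\alpha_\lambda(P\Vert Q)}{\lambda}. \tag{2}
$$

The values at $\lambda=0$ and $\lambda=\infty$ are the corresponding limits.

## 3. Related Works

Theorem 4.2, the artificial model, its PR-Curve and the threshold $\epsilon_0$ below are all due to Verine et al. (2025). We know of no other proof of these results. Our contribution lies in the arguments and in the corrections listed in Remark A.4.

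The one-token inequality behind the theorem is known. Horbatko (2026, Lemma C.1), for instance, proves it for attention weights by estimating the normalizing sum. Writing a softmax probability as the reciprocal of a sum of exponentials is standard in neural network verification (Bonaert et al., 2021; Wei et al., 2023). The sharper one-token bound in Remark A.1 is a case of a bound of Wei et al., who note that it coincides with one of Bitterwolf et al. (2020). Multiplying conditional bounds along a sequence is the usual way to handle the semi-random sources of Santha and Vazirani (1986).

Convexity in the inverse temperature is also classical. Mattei and Loureiro (2026, Proposition 1) give an account for the cross-entropy of a tempered classifier, and we apply the same principle to the breakpoints of the PR-Curve. None of our proofs relies on a cited result.

## 4. Temperature and PR-Curves

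We state the general bound first and then turn to the model in which the whole curve can be computed.

**General case.** The bound involves two quantities.

**Definition 4.1** (Sparsity and logit range). The *sparsity* of $P$ is $|\mathrm{Supp}(P)|/V^L$. The *logit range* of a softmax model is

$$
Z=\max_{\mathbf x\in\mathrm{Supp}(P)}\ \max_{1\le l\le L}\ \max_{i,j\in\mathcal V}\ \big(F(\mathbf x_{<l})_i-F(\mathbf x_{<l})_j\big).
$$

Maximizing over all sequences instead can only increase $Z$, so the theorem holds with that definition too.

**Theorem 4.2** (Sparsity bound; Verine et al., 2025). *For every target $P$, every softmax model $Q$, every $t>0$ and every $\lambda\in[0,\infty]$,*

$$
\alpha_\lambda(P\Vert Q^t)\le\frac{|\mathrm{Supp}(P)|}{V^L}\,e^{ZL/t}
\qquad\text{and}\qquad
\beta_\lambda(P\Vert Q^t)\le\frac1\lambda\,\frac{|\mathrm{Supp}(P)|}{V^L}\,e^{ZL/t}.
$$

Appendix A.1 gives the proof. The factor $1/V$ bounds the probability of the least likely token, and $e^{Z/t}$ bounds the advantage of any other token over it.

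**Artificial case analysis.** In the model of Verine et al., each $\widetilde P_{<l}$ is uniform on a set of $K<V$ *acceptable* tokens, which may depend on the context. The conditionals of $\widetilde Q$ agree with those of $\widetilde P$ except at two distinct positions.

- At $l_1$, a proportion $\rho\in(0,1)$ of the acceptable tokens are *heavy*, each with probability $a/(\rho K)$. The other acceptable tokens are *light*, each with probability $b/(\rho K)$. Unacceptable tokens have probability zero, so $b=\rho(1-a)/(1-\rho)$.
- At $l_2$, each acceptable token has probability $(1-\epsilon)/K$, and each unacceptable token has probability $\epsilon/(V-K)$.

We assume $0<b<a$ and $0<\epsilon<1-K/V$. This says that heavy tokens outweigh light ones and that acceptable tokens outweigh noise. The original analysis uses both conditions as well.

**Proposition 4.3** (Informal: P&R as the temperature rises). *For $\widetilde P$ and $\widetilde Q$ as above:*

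- *For $\lambda\ge1/\rho$, Precision decreases strictly at all temperatures.*
- *For every $\lambda>K/V$, Precision and Recall decrease strictly once the temperature is high enough.*
- *For every $\lambda\in(0,\infty)$, neither quantity rises again after it has started to fall.*

The formal statements are Propositions A.2 and A.3.

## 5. Conclusion

The sparsity bound needs only that token probabilities sum to one and lie within a factor $e^{Z/t}$ of each other. In the artificial case, the same token ratios give a convex function of $1/t$. Its slope at zero decides whether the lower breakpoint of the PR-Curve rises forever or peaks at a finite temperature.

## A. Proof of results in Section 4

### A.1. Proof of Theorem 4.2

*Proof.* Let $\mathbf x\in\mathrm{Supp}(P)$. Under each $Q^t_{<l}$, the least likely token has probability at most $1/V$, and by (1) the token $x_l$ is at most $e^{Z/t}$ times as likely. Hence $Q^t(\mathbf x)\le(e^{Z/t}/V)^L$. Only such $\mathbf x$ contribute to (2), so

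$$
\lambda\,\beta_\lambda(P\Vert Q^t)=\alpha_\lambda(P\Vert Q^t)\le\sum_{\mathbf x\in\mathrm{Supp}(P)}Q^t(\mathbf x)\le|\mathrm{Supp}(P)|\left(\frac{e^{Z/t}}{V}\right)^{L}
$$

for $0<\lambda<\infty$, and the endpoints follow by taking limits. ∎

This completes the proof of the main theorem. The remaining results are independent of it.

**Remark A.1** (A sharper constant). Summing (1) over $j$ gives

$$
\frac{1}{Q^t_{<l}(i)}=\sum_{j\in\mathcal V}\left(\frac{Q_{<l}(j)}{Q_{<l}(i)}\right)^{1/t}. \tag{3}
$$

In the setting of Theorem 4.2, the term $j=i$ equals $1$ and the others are at least $e^{-Z/t}$. The theorem therefore holds with $e^{ZL/t}/V^L$ replaced by $\big(1+(V-1)e^{-Z/t}\big)^{-L}$. Equality is attained when $\lambda\ge1$, the target is a point mass, and each of its tokens has logit $Z$ while all competing tokens have logit $0$.

### A.2. Artificial case: Proof of Proposition 4.3

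We drop the tildes, write $\alpha_\lambda^t=\alpha_\lambda(P\Vert Q^t)$ and $\beta^t_\lambda=\alpha^t_\lambda/\lambda$, and take $0<\lambda<\infty$. Set

$$
\tau=\frac1t,\qquad m=\frac VK-1,\qquad r=\frac ab>1,\qquad v=\frac{\epsilon}{m(1-\epsilon)}\in(0,1).
$$

Here $r$ is the heavy-to-light ratio at $l_1$, and $v$ is the noise-to-acceptable ratio at $l_2$. Define

$$
N(\tau)=1+mv^\tau,\qquad
G(\tau)=\big(\rho+(1-\rho)r^{-\tau}\big)N(\tau),\qquad
H(\tau)=\big(1-\rho+\rho r^{\tau}\big)N(\tau).
$$

Put $\lambda^t_{\max}=1/G(\tau)$ and $\lambda^t_{\min}=1/H(\tau)$. Since $H=r^\tau G$, we have $\lambda^t_{\max}=r^\tau\lambda^t_{\min}>\lambda^t_{\min}$.

**Proposition A.2** (The PR-Curve). *For all $t>0$,*

$$
\alpha^t_\lambda=\rho\min(\lambda,\lambda^t_{\max})+(1-\rho)\min(\lambda,\lambda^t_{\min})=
\begin{cases}
\lambda, & \lambda\le\lambda^t_{\min},\\
\rho\lambda+(1-\rho)\lambda^t_{\min}, & \lambda^t_{\min}\le\lambda\le\lambda^t_{\max},\\
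1/N(\tau), & \lambda\ge\lambda^t_{\max}.
\end{cases} \tag{4}
$$

*Proof.* Fix $\mathbf x\in\mathrm{Supp}(P)$. By (3),

$$
\frac{P_{<l}(x_l)}{Q^t_{<l}(x_l)}=\frac1K\sum_{j\in\mathcal V}\left(\frac{Q_{<l}(j)}{Q_{<l}(x_l)}\right)^{\tau}.
$$

This equals $1$ for $l\notin\{l_1,l_2\}$ and $N(\tau)$ for $l=l_2$. For $l=l_1$, it equals $\rho+(1-\rho)r^{-\tau}$ if $x_{l_1}$ is heavy and $1-\rho+\rho r^\tau$ if it is light. Multiplying over $l$, we find that $Q^t(\mathbf x)/P(\mathbf x)$ is $\lambda^t_{\max}$ in the heavy case and $\lambda^t_{\min}$ in the light case.

Under $P$, these cases have probabilities $\rho$ and $1-\rho$. Since $\alpha^t_\lambda=\mathbb E_{\mathbf x\sim P}\min\big(\lambda,Q^t(\mathbf x)/P(\mathbf x)\big)$, the first equality follows. For the last line of (4), note that $\rho\lambda^t_{\max}+(1-\rho)\lambda^t_{\min}=(\rho r^\tau+1-\rho)/H(\tau)=1/N(\tau)$. ∎

To describe how the curve moves with $t$, define

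$$
\epsilon_0=\frac{m}{m+r^{\rho/(1-K/V)}},\qquad t_\lambda=\inf\{t>0:\lambda^t_{\max}\le\lambda\},
$$

with $\inf\emptyset=\infty$.

**Proposition A.3** (Dependence on temperature). *As $t$ increases from $0$ to $\infty$:*

1. *$\lambda^t_{\max}$ decreases strictly from $1/\rho$ to $K/V$, and $1/N(1/t)$ decreases strictly from $1$ to $K/V$. Hence $t_\lambda$ is nonincreasing in $\lambda$. It is finite exactly when $\lambda>K/V$, and zero exactly when $\lambda\ge1/\rho$.*
2. *$\lambda^t_{\min}$ has limits $0$ and $K/V$. It increases strictly up to some $t_0\in(0,\infty]$ and decreases strictly afterwards. Moreover, $t_0$ is finite exactly when $\epsilon<\epsilon_0$.*
3. *$\alpha^t_\lambda$ and $\beta^t_\lambda$ are nondecreasing up to $\min(t_0,t_\lambda)$ and nonincreasing afterwards. They decrease strictly for $t\ge t_\lambda$, and $\alpha^t_\lambda\to\min(\lambda,K/V)$.*
4. *If $\lambda>K/V$ and $(1-a)(1-\epsilon)\ge(1-\rho)K/V$, then $\beta^t_\lambda<\beta^1_\lambda$ for all sufficiently large $t$.*

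*Proof.* **Item 1.** Both factors of $G$ are positive and strictly decreasing in $\tau$. We have $G(0)=N(0)=V/K$, while $G\to\rho$ and $N\to1$ as $\tau\to\infty$.

**Item 2.** Expanding $H$ gives a sum of four exponentials in $\tau$ with positive coefficients, one of which is $\rho r^\tau$. So $H$ is strictly convex and tends to infinity, with $H(0)=V/K$. Its logarithmic derivative at zero is

$$
\frac{H'(0)}{H(0)}=\rho\log r+\Big(1-\frac KV\Big)\log v.
$$

This is negative exactly when $v<r^{-\rho/(1-K/V)}$, that is, when $\epsilon<\epsilon_0$. In that case, $H$ decreases strictly to a unique minimizer $\tau_0>0$ and then increases strictly, and we take $t_0=1/\tau_0$. Otherwise $H$ increases strictly on $[0,\infty)$, and we take $t_0=\infty$.

**Item 3.** For $t\le t_\lambda$, (4) gives $\alpha^t_\lambda=\rho\lambda+(1-\rho)\min(\lambda,\lambda^t_{\min})$, which is a nondecreasing function of $\lambda^t_{\min}$. For $t\ge t_\lambda$, it gives $\alpha^t_\lambda=1/N(1/t)$. The monotonicity claims and the limit now follow from items 1 and 2.

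**Item 4.** Substitution gives $\lambda^1_{\min}=(1-a)(1-\epsilon)/(1-\rho)\ge K/V$, and $\lambda^1_{\max}>K/V$ by item 1. By (4), $\alpha^1_\lambda>K/V=\lim_{t\to\infty}\alpha^t_\lambda$. ∎

Items 1 and 3 give Proposition 4.3.

**Remark A.4** (Comparison with the original statements). Propositions A.2 and A.3 replace Proposition A.2, Lemma A.3 and Proposition A.4 of Verine et al. (2025). Their two informal conditions, a large vocabulary or an accurate model, are ways of ensuring $\epsilon<\epsilon_0$. Indeed, $\epsilon_0\to1$ as $V/K\to\infty$ with $r$ and $\rho$ fixed, and $\epsilon_0\to1-K/V$ as $r\to1$. Item 4 has a weaker hypothesis on the model than their condition $(1-a)(1-\epsilon)\ge K/V$.

Three points in their Proposition A.4 need correction.

- The limit of $\lambda^t_{\max}$ as $t\to0$ is $1/\rho$, not $+\infty$.
- The boundary value $\epsilon=\epsilon_0$ belongs to the monotone case, as in the proof of their Lemma A.3.
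- The eventual strict decrease of Recall, and its drop below the value at $t=1$, require $\lambda>K/V$. Suppose $\lambda\le K/V$. Then $\beta^t_\lambda$ tends to its maximal value $1$, so it cannot eventually decrease strictly. Under the hypothesis on the model in item 4, convexity even gives $H\le V/K$ on $[0,1]$, so $\beta^t_\lambda=1$ for every $t\ge1$.
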